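# Local treewidth determines the cluster size needed for loopy belief propagation on phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation approximates the log-likelihood of a Gaussian trait model on a phylogenetic network by the factored energy of a cluster graph. The approximation can be made exact once the maximum cluster size $k$ reaches the size $k^*$ required by a clique tree. We determine which smaller sizes are adequate. For Brownian motion with edge-specific rates on large tree-child networks, under mild regularity conditions, there is an exact threshold. The error per node can be made to vanish if and only if almost all balls of each fixed radius in the moral graph have treewidth less than $k$. We also determine the worst-case trade-off over the whole range $3\le k\le k^*$: the best error per node has order $1-k/k^*$. On the worst-case networks, maximum likelihood estimates the evolutionary rate and the measurement error at the usual rate, while maximizing the factored energy is inconsistent unless $k/k^*\to1$.

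**Index Terms:** belief propagation, cluster graph, factored energy, Brownian motion, treewidth, local limit.

## I. Motivation

Exact belief propagation on a phylogenetic network needs clusters of size $k^*$, one more than the treewidth of its moral graph [2]. Loopy belief propagation (LBP) allows a smaller size $k$ [3]. Teo and Ané [1] studied the resulting trade-off by simulation. They asked how the error decreases with $k$, whether there is a threshold beyond which it is small, and how $k$ should be chosen. They also proved that under homogeneous Brownian motion (BM) the error does not depend on the parameters. That theorem does not cover the multi-regime models for which LBP is most wanted.

We show that for these models there is an exact threshold, given by the treewidth of a typical neighborhood rather than of the whole network (Theorem 1). We then find the worst-case error for every $k$ (Theorem 2), and show that it carries over to parameter estimates (Theorem 3). The lower bounds hold for all cluster graphs, however they are constructed.

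Our analysis builds on the computation-tree view of Gaussian LBP [4], [5]. The closest result on accuracy is due to Johnson, Chernyak and Chertkov [6]. For pairwise walk-summable models, they express the error as a sum over closed walks and bound it using the girth. Fixed points of the precision updates are studied in [7] and, through Green functions on covering trees, in [8]. These works do not optimize over cluster graphs.

On the combinatorial side, decompositions modeled on graphs with cycles are related to covers in [9] and to locally chordal graphs in [10]. Locally finite Borel graphs of bounded treewidth are known to be treeable [11], [12]. We need a related statement for finite graphs, with no loss in width. The idea that expanding complexes resist approximation by one-dimensional structures is due to Freedman and Hastings [13]. Our worst-case networks use an expansion theorem of Dikstein and Dinur [14].

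## II. Background

### A. Brownian motion on a network

Let $N$ be a rooted phylogenetic network with $n$ leaves, in which each node has at most two parents. The root state $\mu$ is fixed and the leaves are observed. The other nodes are *latent*. They form a set $I$ of size $m$.

Each non-root node $f$ contributes a factor $\phi_f$, the density of
$$X_f\mid X_{\mathrm{pa}(f)}\sim\mathcal N\Big(\sum_{e=(u,f)}\gamma(e)X_u,\ s_f\Big),\qquad s_f>0,$$
where the inheritance weights $\gamma(e)$ are positive and sum to 1. Under a BM with edge lengths $\ell(e)$ and rates $\sigma_e^2$, we have $s_f=\sum_e\gamma(e)^2\ell(e)\sigma_e^2$. Measurement error adds its variance to $s_f$ at the leaves.

As a function of the latent states $x\in\mathbb R^I$, the factor is proportional to $\exp(-(a_f^\top x-y_f)^2/2s_f)$. The support $A_f$ of $a_f$ consists of the latent members of the family of $f$. The posterior precision is
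$$K=\sum_f a_fa_f^\top/s_f .$$
The *moral graph* $M$ has vertex set $I$, and one edge $uv$ for each factor $f$ and each pair of distinct $u,v\in A_f$. It may have parallel edges. We let $k^*$ be its treewidth plus one.

We treat univariate traits. For $p$ traits with conditional covariances $s_f\boldsymbol\Sigma$, whitening gives $p$ independent copies of the model and multiplies the error below by $p$.

### B. Cluster graphs and the factored energy

**Definition II.1 (Cluster graph [1]).** A *cluster graph* $\mathcal U$ is a finite graph with clusters $\mathcal C_i\subseteq I$ at its vertices and sepsets $\mathcal S_{ij}\subseteq\mathcal C_i\cap\mathcal C_j$ on its edges, such that:

1. each factor $f$ is assigned to a cluster $\alpha(f)$ that contains $A_f$;
2. for each $v\in I$, the clusters and edges whose labels contain $v$ form a tree $\mathcal U_v$.

Its *size* is $\max_i|\mathcal C_i|$. We count only latent nodes, since observed nodes are removed from all scopes.

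Let $\psi_i$ be the product of the factors assigned to cluster $i$, and $K_i$ its precision.

**Definition II.2 (Calibration and factored energy).** Gaussian densities $\beta_i$ on the clusters and $\mu_{ij}$ on the sepsets are *calibrated* if $\mu_{ij}$ is a marginal of both $\beta_i$ and $\beta_j$, and
$$\beta_i\propto\psi_i\prod_j m_{j\to i},\qquad \mu_{ij}\propto m_{i\to j}\,m_{j\to i}$$
for some log-quadratic functions $m_{j\to i}$ on the sepsets. (Belief updates preserve this product form.) With $\mathrm H$ denoting entropy, the *factored energy* is
$$\mathrm{FE}=\sum_i\mathrm E_{\beta_i}\log\psi_i+\sum_i\mathrm H(\beta_i)-\sum_{ij}\mathrm H(\mu_{ij}).$$

We study the error $\Delta=\mathrm{LL}-\mathrm{FE}$, where $\mathrm{LL}$ is the log-likelihood.

### C. Sequences of networks

A network is *tree-child* if each non-leaf node has a child with only one parent. Choosing such a child for every latent node partitions $I$ into directed paths, each followed by a leaf. We call these paths *lineages*.

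**Definition II.3 (Regular sequence).** A sequence of binary tree-child networks with $m\to\infty$, with chosen lineages and reference variances $s_f^0$, is *regular* if for some constant $L$,
$$\gamma(e)\ge 1/L,\qquad 1/L\le s_f^0\le L,\qquad \sum_{\text{lineages }\lambda}|\lambda|^2\le Lm .$$

The last condition says that a latent node is, on average, a bounded number of steps above the leaf of its lineage.

**Definition II.4 (Local cluster size).** For a sequence of networks, $k_{\rm loc}$ is the least integer $k$ with the following property. For every fixed $R$, all but $o(m)$ latent nodes have a ball of radius $R$ in $M$ of treewidth less than $k$. If no such integer exists, $k_{\rm loc}=\infty$.

Throughout, $c$ and $C$ denote positive constants that do not depend on the size of the network or on the cluster graph.

## III. Methods

### A. Unfolding a cluster graph

Let $F$ be the free group generated by the edges of $\mathcal U$, where reversing an edge inverts it. Choose a base cluster in each tree $\mathcal U_v$. Let $w_v(i)\in F$ be the word of the path in $\mathcal U_v$ from the base to cluster $i$. A step of $M$ from $u$ to $v$ through the factor $f$ receives the word
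$$w_u(\alpha(f))\,w_v(\alpha(f))^{-1}.$$

**Definition III.1 (Broken walk).** A closed walk in $M$ is *broken* if the product of its words is not the identity. We write $b_r(\mathcal U)$ for the number of nodes that lie on a broken walk of at most $r$ steps.

Thus a walk is broken when its route through $\mathcal U$ cannot be undone by cancelling backtracks.

The *unfolded* cluster graph $\widetilde{\mathcal U}$ has vertices $(i,g)$ for $g\in F$, with an edge from $(i,g)$ to $(j,ge)$ for each edge $e=(i,j)$. It is a forest, because a cycle would spell a nonempty reduced word equal to the identity. Its variables are copies $(v,g)\in I\times F$. Cluster $(i,g)$ contains $(v,gw_v(i)^{-1})$ for each $v\in\mathcal C_i$.

The clusters containing a given copy of $v$ form a copy of $\mathcal U_v$. Hence $\widetilde{\mathcal U}$ is a union of clique trees, whose sepsets are copies of the original ones. Placing $K_i$ on every copy of cluster $i$ defines an operator $\widetilde K$ on $\ell^2(I\times F)$, invariant under left multiplication by $F$. A closed walk in $M$ lifts to a closed walk in this model exactly when it is not broken.

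**Lemma 1.** *Every cluster graph has exactly one set of calibrated beliefs. Their covariances $\Sigma_i$ and $\Sigma_{ij}$ are the blocks of $\widetilde K^{-1}$ on copies of $\mathcal C_i$ and $\mathcal S_{ij}$, and*
$$\Delta=-\tfrac12\Big(\log\det K+\sum_i\log\det\Sigma_i-\sum_{ij}\log\det\Sigma_{ij}\Big).\tag{1}$$
*In particular, $\Delta=\Delta(s)$ depends on neither the data nor $\mu$.*

*Proof.* See Appendix A. ∎

### B. Pinning nodes

For $v\in I$, let $d_v$ be the largest sum of the variances $s_f$ along a directed path from the root to $v$. When lineages are given, we use instead the sum of the variances along the lineage below $v$, including the leaf.

**Lemma 2.** *Let $W\subseteq I$ meet every broken walk. Add $t\ge0$ to the diagonal of $K$ at $W$, and to the diagonal of $\widetilde K$ at all copies of $W$. Let $V_t(v)$ and $\widetilde V_t(v)$ be the diagonal entries of the two inverses at $v\in W$. Both lie between $(K_{vv}+t)^{-1}$ and $(d_v^{-1}+t)^{-1}$, and*
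$$\Delta=\frac12\sum_{v\in W}\int_0^\infty\big(V_t(v)-\widetilde V_t(v)\big)\,dt.\tag{2}$$
*Consequently $|\Delta|\le\frac12\sum_{v\in W}\log(K_{vv}d_v)$.*

*Proof.* See Appendix A. ∎

### C. Broken walks and treewidth

**Lemma 3.** *(a) If $\mathcal U$ has size at most $k$ and $A\subseteq I$ contains no broken walk, then $M[A]$ has treewidth less than $k$.*

*(b) Let $k\ge3$ and $W\subseteq I$. Let $\mathcal U'$ be a cluster graph of size at most $k$ on $I\setminus W$, for the scopes $A_f\setminus W$. Then the full model has a cluster graph of size at most $k$ in which a walk avoiding $W$ is broken only if it is broken in $\mathcal U'$.*

*Proof.* (a) In each component of $M[A]$, choose a copy of one node and lift all walks from it. No closed walk is broken, so each node receives a single copy. The copies of adjacent nodes share a cluster. Restricting $\widetilde{\mathcal U}$ to these copies gives the required tree decomposition.

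(b) For each $f$ whose scope meets $W$, add a cluster $A_f$ and assign $f$ to it. Join it to the old cluster of $f$ by the sepset $A_f\setminus W$, if this is nonempty. For each $w\in W$, join the new clusters containing $w$ along a path with sepset $\{w\}$. Merge any parallel edges and their sepsets. The result is a cluster graph. A step through $f$ between nodes outside $W$ now crosses one new edge and returns, so its word is unchanged. ∎

## IV. Results

### A. The threshold for the cluster size

Fix any $\delta>0$, and let $\mathcal B=\{s:|\log(s_f/s_f^0)|\le\delta\text{ for all }f\}$. These are the BM models whose rates vary across edges within a fixed factor of the reference rates.

**Theorem 1.** *For a regular sequence of networks and a fixed $k\ge3$, the following are equivalent.*

1. *$k\ge k_{\rm loc}$.*
2. *There are cluster graphs of size at most $k$ with $\sup_{\mathcal B}|\Delta|=o(m)$.*
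3. *There are cluster graphs of size at most $k$ with $\sup_{\mathcal B}\Delta-\inf_{\mathcal B}\Delta=o(m)$.*

Statement 3 is the asymptotic, multi-regime form of the parallel surfaces in [1, Thm. 1]. Below the threshold it fails for every choice of cluster graphs, however small $\delta$ is. The theorem combines two results.

**Proposition 1.** *For a regular sequence and any cluster graphs on it, the following are equivalent: (i) $b_r=o(m)$ for every fixed $r$; (ii) $\sup_{\mathcal B}|\Delta|=o(m)$; (iii) $\sup_{\mathcal B}\Delta-\inf_{\mathcal B}\Delta=o(m)$.*

*Proof.* See Appendix B. ∎

**Proposition 2.** *Suppose that $m\to\infty$, that the moral graphs have bounded degree, and that $k\ge3$ is fixed. Cluster graphs of size at most $k$ satisfying (i) exist if and only if $k\ge k_{\rm loc}$.*

*Proof.* See Appendix C. ∎

### B. Accuracy versus cluster size in the worst case

**Theorem 2.** *(a) For every network and every $3\le k\le k^*$, some cluster graph of size at most $k$ satisfies*
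$$|\Delta|\le\frac12\Big(1-\frac k{k^*}\Big)\sum_{v\in I}\log(K_{vv}d_v).$$
*On a regular sequence with $s\in\mathcal B$, this is at most $Cm(1-k/k^*)$.*

*(b) There is a regular sequence of time-consistent networks, with inheritance weights $1/2$ at all hybrids and $k^*\ge cm$, on which the homogeneous BM has the following property. For every $k\le k^*$, every cluster graph of size at most $k$ satisfies*
$$\Delta\ge cm\,(1-k/k^*).$$

*Proof.* (a) The moral graph has a chordal supergraph with clique number $k^*$, which can be properly colored with $k^*$ colors. Give $v$ the weight $\log(K_{vv}d_v)$, and let $W$ be the union of the $k^*-k$ lightest color classes. Removing $W$ leaves a chordal graph whose cliques have at most $k$ nodes. Apply Lemma 3(b) to its clique tree. Every broken walk then meets $W$, and Lemma 2 gives the bound. On a regular sequence, $K_{vv}\le C$ and $\sum_vd_v\le Cm$.

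(b) See Appendix D. ∎

### C. Parameter estimation

Consider a BM with measurement error, $Y\sim\mathcal N(\mu1_n,\sigma^2\mathbf P+\tau^2\mathbf I)$, where $\mathbf P$ is the covariance of the leaves at unit rate. Let $\theta=(\sigma^2,\tau^2)$ have true value $\theta_0=(1,1)$. Let $\widehat\theta_{\rm ML}$ and $\widehat\theta_{\rm MFE}$ be obtained by maximizing LL and FE over $\mu\in\mathbb R$ and $\theta\in\Theta=[1/2,2]^2$.

**Theorem 3.** *On the networks of Theorem 2(b), there are random variables $Z_n\ge0$ with $\mathrm EZ_n\le Cn^{-1/2}$ such that $\|\widehat\theta_{\rm ML}-\theta_0\|\le Z_n$, while*
$$\|\widehat\theta_{\rm MFE}-\theta_0\|\ge c\,(1-k/k^*)-Z_n$$
*simultaneously for all $k\le k^*$ and all cluster graphs of size at most $k$.*

*Proof.* See Appendix E. ∎

## V. Discussion

### A. Choosing the cluster size

The global width $k^*$ does not predict which $k$ is needed. Applied to expander graphs of growing girth, the construction of Appendix D gives networks with $k^*\ge cm$ and finite $k_{\rm loc}$. Applied to expanding complexes, it gives networks on which the error per node vanishes only if $k/k^*\to1$. No rule based only on $k^*$ and the trait dimension, such as the tentative one in [1], can suit both.

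Theorem 1 suggests a local diagnostic: sample nodes and estimate the treewidth of growing balls around them. If these widths level off, their plateau gives the threshold. At or above it, a suitable cluster graph makes every maximizer of FE over $\mathcal B$ a maximizer of LL up to $o(m)$. This gives consistency whenever $\mathrm{LL}/m$ has a well-separated limiting maximum.

Lemma 1 shows that calibrated beliefs exist for every cluster graph. A failure to calibrate, such as that observed in [1] for small $k$, therefore comes from the iteration and not from a missing fixed point. Our results concern the calibrated FE. They do not assert that a given message schedule reaches it.

### B. Future work

1. The proof of Proposition 2 uses compactness. How fast can the error decrease at $k=k_{\rm loc}$, and does join-graph structuring find suitable cluster graphs?
2. What replaces Theorem 1 for networks with far more hybrids than leaves? Such networks are not tree-child, although Theorem 2(a) still applies.
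3. Does the same threshold hold for discrete traits, where the cost is exponential in $k$?

## Appendix A. Calibrated beliefs and the error

### 1. Existence

Call positive semidefinite matrices $(K_i)$ *admissible* if $K$ and $\widetilde K$ have bounded inverses. The BM matrices are admissible. Indeed, the map from $x$ to the residuals $a_f^\top x$ of the latent nodes is the identity minus a bounded nilpotent operator, both in the original model and in the unfolded one.

For admissible matrices, define $\Sigma_i$ and $\Sigma_{ij}$ as blocks of $\widetilde K^{-1}$. The inverse of such a block is the quadratic form obtained by minimizing $x^\top\widetilde Kx$ over all other coordinates.

Fix a copy of the edge $ij$ in $\widetilde{\mathcal U}$. Sum the forms of the clusters on the side of $j$, and take the infimum over square-summable $x$ with given values on the sepset. This defines a quadratic form $J_{j\to i}$, which by invariance does not depend on the copy. Different branches at a cluster share only variables of that cluster, so they can be minimized separately. Therefore
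$$\Sigma_i^{-1}=K_i+\sum_jJ_{j\to i},\qquad \Sigma_{ij}^{-1}=J_{i\to j}+J_{j\to i}.\tag{3}$$

Center the variables at the exact posterior mean $\bar x$. The gradients $g_i$ of $\log\psi_i$ at $\bar x$ sum to zero. To give all beliefs mean $\bar x$, we need linear message terms with $h_{i\to j}=-h_{j\to i}$ and $g_i+\sum_jh_{j\to i}=0$. For each coordinate $v$, this asks for a flow on the tree $\mathcal U_v$ with prescribed sources of total zero. Such a flow exists, so calibrated beliefs exist.

### 2. Uniqueness

Take any calibrated beliefs. Their means agree along each $\mathcal U_v$, and so define a single vector. The function $\prod\beta_i/\prod\mu_{ij}$ is proportional to the posterior density and is stationary at that vector. The vector is therefore $\bar x$.

The precisions satisfy (3) for some symmetric matrices $J$. Place centered copies of the beliefs on $\widetilde{\mathcal U}$. The densities $\prod\beta/\prod\mu$ on finite subtrees are consistent. Taking different components independent, they define an $F$-invariant Gaussian field $X$.

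On a finite subtree, the precision is the sum of the matrices $K_i$ and of terms $J$ on the boundary sepsets. If the subtree includes all clusters containing a given variable, the row of that variable is its row in $\widetilde K$. Hence $\widetilde K\operatorname{cov}(X)=\mathbf I$ entrywise.

It follows that $Z=\widetilde KX$ has covariance $\widetilde K$, and that $\operatorname{cov}(Z,X)=\mathbf I$. The field $X^0=\widetilde K^{-1}Z$ is thus defined in $L^2$. The difference $X-X^0$ has covariance $D=\operatorname{cov}(X)-\widetilde K^{-1}$, and $\widetilde KD=0$. Let $D_i$ be the block of $D$ on a copy of cluster $i$. Summing the diagonal of $\widetilde KD$ over one copy of each node gives
$$0=\sum_i\operatorname{tr}(K_iD_i)=\sum_fa_f^\top D_{\alpha(f)}a_f/s_f .$$
Each term is nonnegative, so all residuals of $X-X^0$ vanish almost surely. By induction from the root, $X=X^0$. This proves uniqueness.

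### 3. The error formula

Each node lies in one more cluster than sepset, so (3) gives
$$\sum_i\operatorname{tr}(K_i\Sigma_i)=\sum_i|\mathcal C_i|-\sum_{ij}|\mathcal S_{ij}|=m.\tag{4}$$
Put $T=\sum_i\log\det\Sigma_i-\sum_{ij}\log\det\Sigma_{ij}$. By (4), the expectation terms of FE sum to $\log p(\bar x,Y)-m/2$. The entropy terms sum to $\frac m2\log(2\pi e)+T/2$. On the other hand,
$$\mathrm{LL}=\log p(\bar x,Y)+\tfrac m2\log2\pi-\tfrac12\log\det K.$$
Subtracting proves (1) and completes Lemma 1.

### 4. Proof of Lemma 2

Use (1) to define $\Delta$ for all admissible matrices. Along a smooth admissible path, the terms $J$ cancel in $\dot T$, since $\dot\Sigma_{ij}$ is a block of $\dot\Sigma_i$. Differentiating (4) then gives $\dot T=\sum\operatorname{tr}(K_i\dot\Sigma_i)=-\sum\operatorname{tr}(\dot K_i\Sigma_i)$. Thus
$$\dot\Delta=-\tfrac12\Big(\operatorname{tr}(\dot KK^{-1})-\sum_i\operatorname{tr}(\dot K_i\Sigma_i)\Big).\tag{5}$$

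Add $t$ to the diagonal entry of each $v\in W$ in its base cluster. By (5), formula (2) follows once we show that $\Delta\to0$ as $t\to\infty$.

Rescaling a variable leaves (1) unchanged. After rescaling the variables in $W$ by $\sqrt t$, the matrices converge to an admissible limit in which these variables are decoupled and have unit precision. If $W=I$, the limit is the identity and its error is zero. So (2) holds with $W=I$ for all admissible matrices.

For general $W$, the limit has no broken walk through its couplings. All powers of its $K$ and $\widetilde K$ then have equal diagonals, and so do their resolvents. The case $W=I$ shows that its error is zero. This proves (2).

It remains to bound the variances. We claim that $x_v^2\le d_v\,x^\top Kx$, and likewise in the unfolded model. Along a lineage, $-x_v$ is the sum of the residuals below $v$, and Cauchy–Schwarz applies. In general, $x_v=\sum_fp_f\,a_f^\top x$, where $p_f$ is the probability that a backward walk from $v$ with transition probabilities $\gamma$ visits $f$. Cauchy–Schwarz applies again, because $\sum p_f^2s_f\le\sum p_fs_f\le d_v$.

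The claim gives the upper bound $(d_v^{-1}+t)^{-1}$. The lower bound holds because a marginal variance is at least the conditional variance. Integrating the difference of the two bounds gives $\log(K_{vv}d_v)$. ∎

## Appendix B. Short broken walks control the error

We prove Proposition 1. Clearly (ii) implies (iii).

### 1. Proof that (i) implies (ii)

On $\mathcal B$, the spectra of $K$ and $\widetilde K$ lie in a fixed interval $[0,\Lambda]$. Apply Lemma 2 with $W=I$, and expand
$$(K+t)^{-1}=\sum_{j\ge0}\frac{(\Lambda-K)^j}{(\Lambda+t)^{j+1}}.$$
If $v$ lies on no broken walk of at most $r$ steps, the diagonal terms with $j\le r$ are the same for $K$ and $\widetilde K$. Then
$$|V_t(v)-\widetilde V_t(v)|\le e_r(t):=\frac1t\Big(\frac\Lambda{\Lambda+t}\Big)^{r+1}.$$
For every $v$, the difference is also at most $\min(d_v,e_0(t))$. For any $t_0>0$, it follows that
$$2|\Delta|\le t_0\sum_vd_v+m\int_{t_0}^\infty e_r+b_r\int_{t_0}^\infty e_0 .$$
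Divide by $m$, and let $m\to\infty$, then $r\to\infty$, then $t_0\to0$.

### 2. A consequence of (iii)

Let $\Pi_f=a_f^\top K^{-1}a_f/s_f$, and let $\widetilde\Pi_f$ be the same quantity for a copy of $f$ in the unfolded model. By (5),
$$\partial\Delta/\partial\log s_f=(\Pi_f-\widetilde\Pi_f)/2.$$
We show that (iii) implies
$$\sum_f|\Pi_f-\widetilde\Pi_f|=o(m)\tag{6}$$
for every sequence of variance vectors $s$ with uniformly bounded $\log s_f$, even outside $\mathcal B$.

For real vectors $u$ with $\|u\|_\infty\le U$, put $g(z)=(\Delta(se^{zu})-\Delta(s))/m$. On the strip $|\operatorname{Im}z|<\pi/(3U)$, the real part of $K(z)$ dominates $K(\operatorname{Re}z)/2$. So $K(z)$ is invertible, and $x=K(z)^{-1}a_f$ satisfies
$$|a_f^\top x|\ge\operatorname{Re}\,x^*K(z)x\ge\frac{|a_f^\top x|^2}{2|s_f(z)|}.$$
Hence $|\Pi_f|\le2$, and in the same way $|\widetilde\Pi_f|\le2$. The functions $g$ therefore extend analytically to the strip, with $g(0)=0$ and uniformly bounded derivatives.

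First take $s=s^0$. By (iii), $g\to0$ on a real interval around 0. By Vitali's theorem, $g\to0$ locally uniformly on the strip, and in particular at $z=1$. Since $u$ was arbitrary, (iii) holds for every $\delta$.

Now take the given $s$, and $u_f=\operatorname{sign}(\Pi_f-\widetilde\Pi_f)$. Again $g\to0$ locally uniformly, so $g'(0)\to0$. This is (6).

### 3. Proof that (iii) implies (i)

Suppose that $b_r\ge\varepsilon m$ along a subsequence. We construct variances that violate (6). In this subsection, constants may depend on $r$ and $\varepsilon$.

*Selecting cycles.* Call the factor of the chosen child of a latent node a *lineage factor*. Call all others *cross factors*. Form a bipartite multigraph $\Gamma$ on the cross factors and the lineages. For each $v\in A_f$, it has an edge of weight $a_f(v)$ between $f$ and the lineage of $v$.

Lineages are paths, so they lift to the unfolded model, which thus defines a cover of $\Gamma$. Call a closed walk of $\Gamma$ broken if its lifts do not close. The lifts of a broken cycle form two-way infinite paths, because $F$ is torsion-free.

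At most $Lm/L'$ nodes lie in lineages longer than $L'$. Since $M$ has bounded degree, we can fix $L'$ so that at least $\varepsilon m/2$ of the nodes counted by $b_r$ are farther than $r+1$ from these lineages. Each such node gives a broken closed walk in $\Gamma$ with at most $2r$ edges. Let $Z$ be a shortest broken cycle in the subgraph induced by the vertices of that walk.

A chord would split $Z$ into two shorter cycles, one of them broken. So either $Z$ is a pair of parallel edges, or $Z$ is chordless and any edge parallel to one of its edges lifts together with it. Parallel edges arise only when both parents of a hybrid lie in one lineage. In the second case we merge them into one edge of weight $-1$. In both cases, all weights on $Z$ have absolute value in $[1/L,1]$.

All lineages on or adjacent to these cycles have at most $L'$ nodes. We can therefore select $cm$ of the cycles that are pairwise disjoint and non-adjacent in $\Gamma$.

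*Choosing variances.* On each selected cycle, set $s_f=1$ for its cross factors and for the last lineage factor of each of its lineages. Give all other lineage factors variance $\eta$, and all other cross factors variance $1/\eta$, where $0<\eta<1$.

Use the standardized residuals $z$ of the lineage factors as coordinates. Then $x^\top Kx=\|z\|^2+\|Bz\|^2$, where
$$B(f,e)=-\sqrt{s_e/s_f}\sum_{v\in A_f:\ e\text{ below }v\text{ in its lineage}}a_f(v).$$
For a cross factor $f$, it follows that
$$1-\Pi_f=(\mathbf I+BB^\top)^{-1}_{ff}=(\mathbf I+\Xi)^{-1}_{ff},\qquad \Xi=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}.$$
The same holds in the unfolded model. At $\eta=0$, the matrix $B$ becomes a matrix $B_0$ whose nonzero blocks are, up to sign, the weight matrices of the selected cycles.

Let $f$ lie on a selected cycle, and let $\mathbf e_f$ be its basis vector. Since $\Xi$ and $\Xi_0$ are skew-symmetric, the inverses of $\mathbf I+\Xi$ and $\mathbf I+\Xi_0$ have norm at most 1. Replacing $\Xi$ by $\Xi_0$ thus changes the entry above by at most
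$$\|(\Xi-\Xi_0)(\mathbf I+\Xi_0)^{-1}\mathbf e_f\|\le C\sqrt\eta .$$
Indeed, only columns belonging to this cycle, or to its copies, are involved. That submatrix of $\Xi-\Xi_0$ has entries $O(\sqrt\eta)$, and boundedly many are nonzero in each row and column.

*A single cycle.* Let $B_\vartheta$ be the weight matrix of the cycle, with one edge multiplied by $e^{i\vartheta}$. Put $h(\vartheta)=(\mathbf I+B_\vartheta B_\vartheta^*)^{-1}_{ff}$. At $\eta=0$, the entry for the original model is $h(0)$. By Fourier transform along the infinite path, the entry for the unfolded model is the mean of $h$ over $[0,2\pi]$.

The determinant of $\mathbf I+B_\vartheta B_\vartheta^*$ is the sum of the squared moduli of all square minors of $B_\vartheta$. Only the full minor has two terms, given by the two perfect matchings of the cycle. Cramer's rule gives
$$h(\vartheta)=\frac{h_1}{h_2+h_3\cos\vartheta},$$
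where $h_1>0$ and $|h_3|$ is twice the absolute product of the weights. Since $h_3\ne0$, the value $h(0)$ is a strict extremum of $h$ and differs from its mean. By compactness of the set of weights, the difference is at least a constant $c'>0$.

Fix $\eta$ small enough. Then $|\Pi_f-\widetilde\Pi_f|\ge c'/2$ for a factor on each of the $cm$ cycles, which contradicts (6). ∎

## Appendix C. Building cluster graphs from local treewidth

We prove Proposition 2.

### 1. Necessity

Closed walks in a ball of radius $R$ are generated by the fundamental cycles of a breadth-first tree. So if the ball contains a broken walk, its center lies on a broken walk of at most $2R+1$ steps. Under (i), all but $o(m)$ balls therefore have treewidth less than $k$, by Lemma 3(a).

For sufficiency, we make $M$ locally chordal by deleting a few nodes and adding edges, without creating cliques larger than $k$.

### 2. Locally chordal graphs

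The next lemma is close to results of [10].

**Lemma 4.** *Let $r\ge1$, and let $H$ be a finite graph whose balls of radius $r$ are chordal and whose cliques have at most $k$ vertices. For any scopes that are cliques of $H$, there is a cluster graph of size at most $k$ with no broken walk of at most $r$ steps.*

*Proof.* Take all nonempty cliques as clusters. For each such clique $S$ and each component of its common neighborhood, choose a vertex $x$ in that component. Join $S$ to $S\cup\{x\}$ with sepset $S$.

Let $\mathcal U_S$ consist of the clusters and edges whose labels contain $S$. It is connected, by downward induction on $|S|$. Indeed, $\mathcal U_{S\cup\{x\}}$ meets $\mathcal U_{S\cup\{y\}}$ when $x$ and $y$ are adjacent, and $S$ is joined to one cluster for each component.

For a graph $G$, let $\chi(G)=\sum_T(1-\kappa(T))$. The sum is over all cliques $T$, including the empty one, and $\kappa(T)$ counts the components of the common neighborhood of $T$. The graph with no vertices has $\chi=1$.

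Now add a vertex $x$ whose neighborhood is a clique $Q$. Among the new cliques, only $Q\cup\{x\}$ contributes, and it contributes 1. Among the old ones, only $\kappa(Q)$ changes, and it increases by 1. So $\chi=1$ for every chordal graph. The number of clusters minus the number of edges of $\mathcal U_v$ equals $\chi$ of the neighborhood of $v$. Hence $\mathcal U_v$ is a tree.

For an edge $uv$ of $H$, the word $w_u(i)w_v(i)^{-1}$ is constant over the connected graph $\mathcal U_{\{u,v\}}$. Every triangle lies in a cluster, so it is not broken. A shortest broken walk in $H$ is therefore a chordless cycle of length at least 4, and it must be longer than $r$. ∎

### 3. Separators in an infinite graph

Let $G$ be a connected, locally finite graph whose finite subgraphs have treewidth less than $k$. By the compactness theorem for treewidth [17], $G$ has a tree decomposition with bags of at most $k$ vertices.

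Write $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$. An *end* $\omega$ assigns to each finite set $Y$ an infinite component $\omega(Y)$ of $G-Y$, with $\omega(Y')\subseteq\omega(Y)$ when $Y\subseteq Y'$. The set $Y$ *separates* two ends if they choose different components. We use the following fact.

> $(\ast)$ For each finite set $A$ and end $\omega$, there is a subset $Y$ of one bag with $\omega(Y)\cap A=\emptyset$ and $Y=N(\omega(Y))$.

To see this, take a finite subtree of the decomposition whose bags cover $A$, and let $A'$ be their union. The component $\omega(A')$ lies in a single branch off this subtree, so its neighborhood $Y$ lies in one bag.

A *cut* is a set $S$ of minimum size among those separating some two ends. The two components of $G-S$ chosen by these ends are *full*, meaning that their neighborhood is all of $S$. A cut $X$ *crosses* $S$ if $S\setminus X$ meets two components of $G-X$.

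**Lemma 5.** *(a) Each vertex lies in finitely many cuts. Crossing is symmetric, and each cut crosses finitely many others.*

*Let $\mathcal F$ be a maximal family of pairwise non-crossing cuts. Form $G^+$ by making each member of $\mathcal F$ a clique.*

*(b) Any two ends of $G$ are separated by a member of $\mathcal F$.*

*(c) The graph $G^+$ is locally finite, and its finite subgraphs have treewidth less than $k$.*

The three parts adapt arguments of [18], [19] and [20], respectively.

*Proof.* (a) Applying $(\ast)$ to a set that separates two ends shows that cuts have at most $k$ vertices. A cut containing $v$ is an inclusion-minimal separator of two neighbors of $v$. Two given vertices have finitely many minimal separators of size at most $k$. To see this, fix a path between them, choose a vertex of the separator on it, delete that vertex, and use induction on $k$.

If $X$ does not cross $S$, some full component of $G-X$ avoids $S$. That component connects $X\setminus S$ in $G-S$, so $S$ does not cross $X$. Finally, every cut crossing $S$ meets a fixed finite connected set containing $S$.

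(b) Suppose that no member separates $\omega$ from $\omega'$. Among their minimum separators, choose $X$ crossing the fewest members. By maximality, $X$ crosses some $S\in\mathcal F$, which is a minimum separator of ends $\xi$ and $\xi'$. Name the ends so that $\xi(S)\ne\omega(S)=\omega'(S)$ and $\xi(X)\ne\omega(X)$.

Put $A=\omega(X)$ and $B=V(G)\setminus(S\cup\xi(S))$. Then $N(A\cap B)$ separates $\omega$ from $\omega'$, and $N(A\cup B)$ separates $\xi'$ from $\xi$. Submodularity gives
$$|N(A\cap B)|+|N(A\cup B)|\le|X|+|S|.$$
Thus $X'=N(A\cap B)$ is also a minimum separator of $\omega$ and $\omega'$, and it is contained in $X\cup S$. Since $\omega(X')\subseteq\omega(S)$, we have $X'\subseteq S\cup\omega(S)$. So $S$ does not cross $X'$.

Suppose that $T\in\mathcal F$ crosses $X'$ but not $X$. Then $X\setminus T$ and $S\setminus T$ are nonempty and lie in different components of $G-T$. Some full component $D$ of $G-S$ avoids $T$. It lies in the component of $G-T$ containing $S\setminus T$, so it avoids $X$. But then $D$ connects $S\setminus X$ in $G-X$, although $X$ crosses $S$. Hence no such $T$ exists, and $X'$ crosses fewer members than $X$. This is a contradiction.

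(c) Local finiteness follows from (a). For the treewidth, it suffices to add finitely many of the cliques, one at a time. Let $G'$ be the current graph, with a tree decomposition whose bags have at most $k$ vertices. Let $S$ be the next cut, separating $\omega$ and $\omega'$. Since the cuts do not cross, $G'-S$ has the same components as $G-S$, and $S$ is still a minimum separator of these ends.

Apply $(\ast)$ in $G'$ to $S$ and $\omega$, obtaining $Y\subseteq S\cup\omega(S)$. Any finite set meeting all $S$–$Y$ paths separates $\omega$ from $\omega'$. By Menger's theorem there are $|S|$ disjoint $S$–$Y$ paths, and they lie in $S\cup\omega(S)$.

Making $Y$ a clique preserves the tree decomposition. Contracting the paths then shows that $G'-\omega(S)$, with $S$ made a clique, has treewidth less than $k$. The same argument with $\omega'$ applies to the subgraph on $S\cup\omega(S)$. Gluing these two graphs along the clique $S$ keeps the treewidth below $k$. ∎

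### 4. A chordal completion of the local limit

Assume $k\ge k_{\rm loc}$. Pass to a subsequence along which $M$, rooted at a uniform vertex, converges locally to a random rooted graph $(G,o)$. Almost surely, all finite subgraphs of $G$ have treewidth less than $k$. The limit satisfies the mass-transport principle [21]: for any isomorphism-invariant way of sending mass between vertices, the root sends and receives the same expected mass.

Give each vertex a sequence of independent uniform labels. A *rule* is a measurable, isomorphism-invariant construction from the labeled graph. Choices among finite sets below are made by taking a nearest candidate and breaking ties by labels.

**Lemma 6.** *For every $\varepsilon>0$, some rule gives a set $W$ with $\Pr(o\in W)\le3\varepsilon$, and a locally finite chordal supergraph $H$ of $G-W$ whose cliques have at most $k$ vertices.*

*Proof.* Select $\mathcal F$ in rounds. In each round, every undecided cut draws a fresh random number. It joins $\mathcal F$ if its number is smaller than those of the undecided cuts crossing it, and those cuts are then discarded. By Lemma 5(a), almost surely every cut is eventually decided. So $\mathcal F$ is maximal.

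Call two vertices *inseparable* if they do not lie in different components of $G-S$ for any $S\in\mathcal F$. A *part* is a maximal set of pairwise inseparable vertices. Every edge of $G^+$ lies in a part.

Two distinct parts contain vertices separated by some $S\in\mathcal F$, and their intersection then lies in $S$. Thus parts intersect in cliques of $G^+$. Moreover, each vertex $v$ lies in finitely many parts. Indeed, such parts are distinguished by which component of $G-S$ they meet, for the finitely many $S\in\mathcal F$ containing $v$.

Let $P$ be an infinite part and $Y$ a finite set. All but finitely many vertices of $P$ lie in one component of $G-Y$. Otherwise, König's lemma would give two ends at which $P$ accumulates, and Lemma 5(b) would separate two vertices of $P$. Hence $P$ determines an end of $G^+$. Apply $(\ast)$ to this end, using Lemma 5(c). For each $v\in P$ and radius $\rho$, we obtain a set $Y(v,P)$ of at most $k$ vertices with the following property. Every component of $G^+-Y(v,P)$ that meets the $\rho$-ball of $v$ in $G$ contains only finitely many vertices of $P$.

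We take $W=W_0\cup W_1\cup W_2$, defined as follows.

- $W_0$ consists of the vertices in more than $D$ parts. Choose $D$ so that $\Pr(o\in W_0)\le\varepsilon$.
- Mark each vertex outside $W_0$ independently with probability $\varepsilon/(kD)$. Let $W_1$ be the union of the sets $Y(v,P)$ over marked $v$ and infinite parts $P\ni v$. By mass transport, $\Pr(o\in W_1)\le\varepsilon$ for every $\rho$.
- $W_2$ consists of the vertices $u$ in some part $P$ such that $P\setminus W_0$ is infinite and no marked vertex of $P$ is within distance $\rho$ of $u$. Almost surely, every part with $P\setminus W_0$ infinite has a marked vertex. So $\Pr(o\in W_2)\le\varepsilon$ for large $\rho$.

By construction, all components of $G^+[P\setminus W]$ are finite, for every part $P$. By Lemma 5(c), each has a chordal completion with cliques of at most $k$ vertices. Choose one for each, and let $H$ be the union. It is locally finite and contains $G^+-W$. Since parts intersect in cliques of $G^+$, the restriction of $H$ to a part consists exactly of the completions chosen for that part.

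Edges of $H$ join inseparable vertices, so every clique lies in a part. Consider a chordless cycle of length at least 4. If some $S\in\mathcal F$ separated two of its vertices, both arcs between them would meet $S$, giving a chord. The cycle would therefore lie in a part, which is impossible. So $H$ is chordal. ∎

### 5. Return to the finite graphs

We transfer the rule by local approximation, as in [22]. Fix $r\ge1$ and $\varepsilon>0$. Choose $\ell$ so that, with probability at least $1-\varepsilon$, all $H$-neighbors of $o$ are within distance $\ell$ in $G$. Add to $W$ the vertices where this fails.

The output at a vertex is now a finite amount of information: its membership in $W$, and its $H$-neighbors within distance $\ell$. By martingale convergence, this output is computed by a function of a labeled ball of finite radius, with arbitrarily small probability of error. By bounded degree and mass transport, we can make all outputs within distance $(r+1)\ell$ of $o$ correct with probability at least $1-\varepsilon$.

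Apply this local function to $M$ with independent labels. Delete the vertices that it puts in $W$. Among the others, keep the edges of $M$ and add each edge requested by both of its endpoints. Finally, delete every vertex whose $r$-ball in the new graph is not chordal or contains a clique larger than $k$.

These deletions are local events. By local convergence, their expected number is at most $7\varepsilon m$ for large $m$, and we fix labels that attain this bound. The remaining induced subgraph satisfies the hypotheses of Lemma 4. Lemmas 4 and 3(b) then give a cluster graph of size at most $k$ in which every broken walk of at most $r$ steps meets a deleted vertex. If $d$ bounds the degree of $M$, then $b_r\le7(d+1)^r\varepsilon m$.

Every subsequence has a locally convergent subsequence, and $\varepsilon$ was arbitrary. Hence, for each $r$, the minimum of $b_r/m$ over cluster graphs of size at most $k$ tends to zero. Letting $r$ grow slowly enough along the sequence gives (i). ∎

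## Appendix D. Networks with a linear trade-off

### 1. Expanding complexes

We use the three-dimensional Ramanujan complexes of [15], over a fixed and sufficiently large residue field. They form an infinite family of finite connected complexes $X$ with the following properties.

1. Their vertex degrees are at most a constant $d$, and their graphs are expanders.
2. $H^1(X;\mathbb R)=0$, by Garland's theorem [16].
3. Label the oriented edges by elements of any group, with reversal corresponding to inversion. If $b$ triangles have a nontrivial product, then changing at most $C_0b$ labels makes all triangle products trivial.

Property 3 is [14, Thm. 1.1] in degree 1, with $C_0$ independent of $X$ and of the group. The weights used there are comparable to counting measure, because degrees are bounded.

For a free group $F$, the corrected labeling defines a homomorphism $\pi_1(X)\to F$. Its image is free, so if it were nontrivial it would map onto $\mathbb Z$, contrary to property 2. The corrected labeling therefore has the form $g_x^{-1}g_y$ on each edge $(x,y)$.

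### 2. The networks

Fix a breadth-first spanning tree of $X$ with root $x_0$, and put $J=2d+3$. For each vertex $x$ and each sign $\pm$, create a directed path of $J$ nodes, called a *spine*, followed by a leaf. The root of the network has the first nodes of the two spines of $x_0$ as its children.

Each spine node has one more child. On each spine of $x$, these children are:

- the first node of the spine of $y$ with the same sign, for each child $y$ of $x$ in the spanning tree;
- a *donor* $a^\pm(x,y)$ with a leaf child, for each $y$ equal or adjacent to $x$;
- two nodes with two leaf children each, called *cherries*;
- leaves, in all remaining positions.

For each ordered pair $(x,y)$ of equal or adjacent vertices, add a hybrid with parents $a^+(x,y)$ and $a^-(y,x)$, inheritance weights $1/2$, and one leaf child.

Edge lengths are differences of node times. The root has time 0, and the $i$th node of a spine of $x$ has time $J\operatorname{depth}(x)+i$. A hybrid comes one unit after its later parent, and its leaf 100 units after that. The leaves of the second cherry on each spine have pendant length 2. Every other node comes one unit after its parent.

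These networks are binary, tree-child and time-consistent. Their edge lengths and lineages are bounded, so the sequence is regular. Both $m$ and $n$ are proportional to the number of vertices of $X$.

Let $Q$ be the graph on the non-hybrid latent nodes, consisting of the tree edges and one edge between the parents of each hybrid. The nodes belonging to $x$ induce a tree $Q_x$ of bounded size. Adjacent $x,y$ give two or four edges between $Q_x$ and $Q_y$, and there are no other edges. The graph of $X$ is thus a minor of $Q\subseteq M$. Bounded-degree expanders have linear treewidth, so $k^*\ge cm$.

### 3. Errors cannot cancel

Take $\sigma^2=1$ and measurement variance $\nu\in[0,4]$. Apply Lemma 2 with $W=V(Q)$, which is allowed because no two hybrids are adjacent in $M$.

Eliminating a hybrid $h$ with parents $a,a'$ leaves the term
$$c_{aa'}(x_a+x_{a'})^2,\qquad c_{aa'}=\frac1{4(s_h+100+\nu)} .$$
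Change the sign of all variables on the minus side. The precision on $Q$ then has off-diagonal entries $-c_{uv}<0$, where $c_{uv}$ is the inverse length for a tree edge. Its diagonal entries satisfy $D_v\ge\sum_uc_{uv}$. The same elimination and sign change apply to the unfolded model.

For a closed walk $w=(v_0,\dots,v_j)$ in $Q$, put
$$q_t(w)=\prod_{i=1}^j\frac{c_{v_{i-1}v_i}}{D_{v_i}+t}.$$
For $t>0$, the Neumann series gives $V_t(v)=\sum_wq_t(w)/(D_v+t)$, summed over the closed walks from $v$. The sum for $\widetilde V_t(v)$ runs over the unbroken ones.

Cyclic shifts preserve both $q_t$ and the property of being broken. Hence
$$\sum_v\big(V_t(v)-\widetilde V_t(v)\big)=-\sum_{w\text{ broken}}\frac{\partial_tq_t(w)}{|w|}.$$
All terms are nonnegative, so we may integrate them separately. By (2),
$$\Delta=\frac12\sum_{w\text{ broken}}\frac{q_0(w)}{|w|}.\tag{7}$$
This extends the orbit formula of [6] to arbitrary cluster graphs on these networks. In particular, each broken cycle of bounded length contributes at least a positive constant.

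### 4. Many short cycles are broken

For each edge $xy$ of $X$, choose a representative edge between $Q_x$ and $Q_y$. Using the paths inside the trees $Q_x$, form two kinds of *test cycles*:

- one for each other edge between $Q_x$ and $Q_y$, together with the representative;
- one for each triangle of $X$, through its three representatives.

These cycles are distinct and have bounded length. Given a cluster graph of size at most $k$, let $b$ of them be broken. By (7), $\Delta\ge cb$.

Replacing the word $z$ of each step $u\to v$ by $g_uzg_v^{-1}$, for any elements $g_u\in F$, does not change which walks are broken. Use this freedom to make the words trivial on each tree $Q_x$. The representatives then label the edges of $X$, with at most $b$ nontrivial triangles. At most $b$ other edges disagree with their representative.

By Section D.1, a further replacement, constant on each $Q_x$, makes all but $C_0b$ representatives trivial. At most $(4C_0+1)b$ edges of $Q$ now carry a nontrivial word. Delete one endpoint of each.

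The rest of $M$ contains no broken walk. Indeed, a passage through a hybrid either backtracks or has the word of the edge between its parents. By Lemma 3(a), the rest has treewidth less than $k$. Adding the deleted nodes to every bag gives
$$k^*\le k+(4C_0+1)b .$$
Thus $\Delta\ge c(k^*-k)$. Since $k^*\ge cm$, after adjusting the constant we obtain
$$\Delta\ge cm(1-k/k^*)\qquad\text{uniformly for }\nu\in[0,4].\tag{8}$$
The case $\nu=0$ is Theorem 2(b). ∎

## Appendix E. Error of the parameter estimates

### 1. The slope of the error

By (1), $\Delta$ depends on $\theta\in\Theta$ only through $\nu=\tau^2/\sigma^2\in[1/4,4]$. In (7), every $D_v$ is nonincreasing in $\nu$, and the weights $c_{uv}$ of tree edges are constant.

A step across a hybrid ends at a donor $v$, where $D_v\le3$ and $-\partial_\nu D_v\ge(1+\nu)^{-2}\ge1/25$. For such a step,
$$\partial_\nu\log\frac{c_{uv}}{D_v}\ge\frac1{75}-\frac1{100}=\frac1{300}.$$
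Every broken walk has such a step, because the tree edges form a forest. Therefore $e^{-\nu/300}\Delta$ is nondecreasing in $\nu$. With (8), this gives
$$\partial\Delta/\partial\tau^2\ge cn(1-k/k^*)\qquad\text{on }\Theta.\tag{9}$$

### 2. The profile likelihood

Work in an orthonormal eigenbasis of $\mathbf P$. Let $\lambda_j$ be the eigenvalues and $z_j$ the coordinates of $1_n$. Put
$$v_j(\theta)=\sigma^2\lambda_j+\tau^2,\qquad \rho_j=\frac{v_j(\theta_0)}{v_j(\theta)}\in[\tfrac12,2],\qquad u_j=\frac{z_j\sqrt{\rho_j/v_j}}{(\sum_iz_i^2/v_i)^{1/2}}.$$
The coordinates of the centered data are $\sqrt{v_j(\theta_0)}\,\xi_j$, with independent standard normal $\xi_j$. Up to a term free of $\theta$, the maximum of LL over $\mu$ is $-\mathcal K(\theta)+\mathcal E(\theta)$, where
$$\mathcal K=\frac12\sum_j(\rho_j-1-\log\rho_j),\qquad \mathcal E=-\frac12\sum_j\rho_j(\xi_j^2-1)+\frac12\Big(\sum_ju_j\xi_j\Big)^2 .$$

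The derivatives of $\log v_j$ of orders 1 to 3 are bounded on $\Theta$, uniformly in $j$. Contrasts within cherries show that 1 and 2 are eigenvalues of $\mathbf P$, each with multiplicity at least $cn$. Hence
$$\mathcal K(\theta)\ge cn\|\theta-\theta_0\|^2,\qquad\|\nabla\mathcal K(\theta)\|\le Cn\|\theta-\theta_0\|.\tag{10}$$

We also have $\sum_ju_j^2\le2$, and the derivatives of $u_j$ up to order 3 are bounded by $C|u_j|$. So each derivative of $\mathcal E$ of order 1 to 3 has second moment $O(n)$, uniformly on $\Theta$. Apply the inequality
$$\sup_\Theta|g|\le C\int_\Theta\big(|g|+|\partial_1g|+|\partial_2g|+|\partial_1\partial_2g|\big)$$
to the components of $\nabla\mathcal E$. It shows that $Z=n^{-1}\sup_\Theta\|\nabla\mathcal E\|$ satisfies $\mathrm EZ\le Cn^{-1/2}$.

### 3. Proof of Theorem 3

Comparing the profile likelihood at $\widehat\theta_{\rm ML}$ and at $\theta_0$, and using (10), gives $\|\widehat\theta_{\rm ML}-\theta_0\|\le CZ$.

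The estimate $\widehat\theta_{\rm MFE}$ maximizes $-\mathcal K+\mathcal E-\Delta$. If it lies on the boundary of $\Theta$, its distance from $\theta_0$ is at least $1/2$. Otherwise $\nabla\Delta=\nabla\mathcal E-\nabla\mathcal K$ at that point, and (9) and (10) give
$$cn(1-k/k^*)\le nZ+Cn\|\widehat\theta_{\rm MFE}-\theta_0\|.$$
The variable $Z$ does not depend on the cluster graph. Taking $Z_n$ to be a large enough constant multiple of $Z$ proves both claims. ∎
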